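# The Optimal Dimension-Independent Order of Convergence for Unconstrained Optimization with a Banded Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local minimization of a function of $n$ variables whose Hessian is Lipschitz continuous, nonsingular at the solution, and banded with half bandwidth $\beta\ge1$. Let $\tau_m$ be the positive root of $t^m=t^{m-1}+1$. Li's diagonal-secant method uses two gradient values per iteration and has r-order at least $\tau_{2\beta}$, provided that no component of its steps is relatively small. We give a secant method that uses $b$ simultaneous gradient values per iteration, $1\le b\le\beta+1$, and has order $\tau_m$ with $m=\lceil(\beta+2)/b\rceil$, with no condition on the steps. In the infinity norm, its radius of convergence and its error bound do not depend on $n$. We also prove that no deterministic method with the same budget can guarantee an r-order above $\tau_m+O(1/n)$. Hence $\tau_m$ is exactly the best order that a deterministic method can guarantee in all dimensions. The results are local and assume exact arithmetic.

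**Keywords.** Unconstrained optimization, secant method, band structure, order of convergence, lower bound.

**AMS(MOS) subject classification.** 65K10, 65H10, 90C53.

**Abbreviated Title.** Optimal order for banded Hessians.

## 1. Introduction.

We consider the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where the Hessian satisfies $H_{ij}(x)=0$ for $|i-j|>\beta$, and the gradient $g(x)$ is available only as a whole vector. A Newton-like method for (1.1) builds a band matrix from gradient differences and solves one linear system per iteration. We ask how high its local order of convergence can be for a given number of gradient values.

Following Curtis, Powell and Reid [5], Powell and Toint [17] proposed a direct method and a substitution method for estimating a sparse Hessian. On a band the direct method needs $2\beta+1$ differences (Coleman and Moré [4]). Substitution needs only $\beta+1$, but it can magnify errors by a factor that grows with $n$. Halikias and Townsend [9] and Musco and Ramesh [14] study the corresponding question for a fixed matrix.

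Li [11] spread the differences of the direct method over successive iterations, obtaining the CMEC method. In [12] he added a secant update of the diagonal, obtaining the DSCMEC method, which has r-order at least $\tau_{2\beta}$ on a band under a condition on the steps. Mokhtari and Patitucci [13] have recently proved global complexity bounds for a similar cyclic correction. Their superlinear bound does not imply an r-order above one.

Another approach takes all differences from earlier iterates. Wolfe's secant method [18] has order $\tau_{n+1}$ if its points stay in general position [16]. The position of the points was studied by Gragg and Stewart [8] and Jankowska [10], among others. Sparse versions were given by Carlsson and Cary [3] and by Fowkes, Gould and Scott [7]. For one scalar equation, limits on the attainable order go back to Brent, Winograd and Wolfe [2].

In this paper we allow $b$ gradient values per iteration, at points chosen before any of these values is seen. Throughout,

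$$1\le b\le\beta+1,\qquad m=\left\lceil\frac{\beta+2}{b}\right\rceil\ge2,\qquad \tau=\tau_m .$$

Under the hypotheses (2.1) below, we give a method of order $\tau$ whose radius of convergence and error bound are independent of $n$ (Theorem 3.5). We then show that no deterministic method can guarantee an order above $\tau+C/n$, where $C$ depends only on $\beta$ (Theorem 4.3). For two consecutive gradient values, this raises the order $\tau_{2\beta}$ of [12] to $\tau_{\beta+2}^2$, removes the condition on the steps, and shows that no higher order holds for all $n$.

For one fixed $n$, the order $\tau$ is what one would expect from combining substitution with a safeguarded secant method. The main work lies in attaining it uniformly in $n$ and in proving that it cannot be exceeded.

Section 2 recalls the results of [11, 12]. Section 3 contains the new method and its analysis, and Section 4 contains the bound for all methods. Section 5 compares the orders.

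We write $\|\cdot\|$ for the infinity norm of a vector or matrix, $|\cdot|_2$ for the Euclidean norm, and $e_i$ for a coordinate vector. A *band matrix* has half bandwidth at most $\beta$. The symbol $\log^*k$ denotes the number of times the logarithm must be applied to $k$ to reach a value at most one. The r-order is that of [16].

## 2. The CMEC method and the DSCMEC method.

We assume that $n\ge\beta+1$, that $g(x^*)=0$, and that $f$ is twice continuously differentiable with banded Hessian on the box $D=\{x:\|x-x^*\|<1/\Lambda\}$, where $\Lambda\ge1$. With $H^*=H(x^*)$, we also assume

$$\|H^*\|\le\Lambda,\qquad \|(H^*)^{-1}\|\le\Lambda,\qquad \|H(x)-H(y)\|\le\Lambda\|x-y\|\quad(x,y\in D).\tag{2.1}$$

We refer to all these hypotheses as (2.1). Every band problem covered by [12] satisfies them for some $\Lambda$.

The CMEC method divides the columns into $2\beta+1$ groups. At iteration $k$ it corrects one group by a difference with step length $h^k$. The DSCMEC method then changes the diagonal to satisfy the secant equation for the last step $s^{k-1}$. Each method uses two gradient values per iteration.

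**THEOREM 2.1** (Li [11], [12, Theorem 3.6]). *Assume (2.1). Let $x^0$ and $B^0$ be close enough to $x^*$ and $H^*$, and let the $h^k$ be small, with $0<|h^k|\le C\|g(x^k)\|$. Then the CMEC method has r-order at least $\tau_{2\beta+1}$. If, for the fixed threshold $\theta>0$ of the diagonal update,*

$$|s_i^{k-1}|\ge\theta\|s^{k-1}\|\quad\text{for all } i \text{ and all large } k,\tag{2.2}$$

*then the DSCMEC method is $2\beta$-step q-quadratically convergent and has r-order at least $\tau_{2\beta}$.*

The method does not enforce (2.2), and the constants in [12] grow with $\sqrt n/\theta$.

Replacing the direct method by substitution would bring in another dependence on $n$. For $\beta=1$, substitution uses the indicator vectors of the odd and of the even indices. Let $E$ be symmetric and tridiagonal, with zero diagonal and $E_{i,i+1}=(-1)^i\min\{i,n-i\}$. Its products with both vectors have norm at most one, while $\|E\|\ge(n-1)/2$. Errors in the differences can therefore be magnified by a factor proportional to $n$.

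## 3. A secant method with moving cuts.

We first explain the idea for a symmetric tridiagonal matrix $E$. For any two steps $s$ and $\tilde s$,

$$E_{c,c+1}(s_c\tilde s_{c+1}-\tilde s_cs_{c+1})=\sum_{i\le c}\big(s_i(E\tilde s)_i-\tilde s_i(Es)_i\big).$$

This is the substitution of [17], written as a running sum, and it accumulates up to $n$ errors. If $\tilde s$ vanishes at $c'$ and $c'+1$, the sum can be restarted at $c'$. We call such a place a *cut*.

Coordinates that are held fixed do not converge, so the cuts must move. We arrange that they pass each coordinate at most once in a long cycle of iterations. Coordinates behind the cuts lag by $m+1$ iterations, but their order of convergence is unchanged.

A cycle has a parameter $\delta\in(0,1)$. Put

$$\epsilon_k=\delta^{1+\tau^k},\qquad W=\lceil\delta^{-1/4}\rceil,\qquad K=\left\lfloor\frac{\log(1/\delta)}{8\log\tau}\right\rfloor,\qquad P=2(K+1)W.$$

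The equation for $\tau$ gives

$$\epsilon_k\epsilon_{k-m+1}=\delta\,\epsilon_{k+1}\quad(k\ge m-1),\qquad \epsilon_{k+1}\le\delta^{\tau-1}\epsilon_k.\tag{3.1}$$

Let $o(i)$ be the remainder of $i$ modulo $P$. Define

$$h(i)=\frac{\min\{o(i),P-o(i)\}}{W},\qquad a_k(i)=\begin{cases}\epsilon_{k+m+1}&\text{if } h(i)\ge k,\\ \epsilon_k&\text{if } h(i)<k.\end{cases}$$

The number $a_k(i)$ is the scale of coordinate $i$ at iteration $k$.

The evaluation points are $w^0,w^1,\dots$, and $w^t$ belongs to iteration $k(t)=\lfloor t/b\rfloor$. Let $d^t$ be the indicator vector of the indices $i\equiv t\pmod{\beta+1}$, and put

$$v^t=\sum_{t<u\le(k(t)+1)b}d^u .$$

This is a nonzero vector of zeros and ones. The coordinates held fixed at $w^t$ form the set $Z_t$, where $Z_0=\emptyset$ and, for $t\ge1$,

$$Z_t=\{i: z_t-\beta<o(i)\le z_t+\beta\},\qquad z_t=k(t)W+\big(2(t-k(t)b)+1\big)\beta .$$

We take $\delta$ so small that $W\ge8\beta b$. The intervals $(z_t-\beta,z_t+\beta]$ are then disjoint and move to the right as $t$ grows. At every iteration of the cycle defined below,

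$$k(t)<h(i)\le k(t)+\tfrac14\qquad(i\in Z_t).\tag{3.2}$$

Write $s^t=w^{t-1}-w^t$ and $y^t=g(w^{t-1})-g(w^t)$. For $0\le c\le n$, let

$$X_c=\{(i,j):1\le i\le c<j\le n,\ j-i\le\beta\}.$$

For $t\ne u$, define

$$\Phi_c^{tu}(E)=\sum_{(i,j)\in X_c}E_{ij}(s_i^ts_j^u-s_i^us_j^t),\qquad F_c^{tu}=\sum_{c'<i\le c}(s_i^ty_i^u-s_i^uy_i^t).\tag{3.3}$$

Here $c'$ is the largest index in $[1,c]$ with $o(c')=z_{\max\{t,u\}}$, and $c'=0$ if there is none. The second sum has at most $P$ terms.

**ALGORITHM 3.1 (one cycle).** *Given $x^0$, a band matrix $B^0$ and $\delta$, do the following for $k=0,\dots,K-1$. If $n<W$, do it for all $k\ge0$.*

1. *For $t=kb,\dots,(k+1)b-1$, set*
$$w_i^t=\begin{cases}w_i^{t-1}&\text{if } i\in Z_t,\\ x_i^k+a_k(i)v_i^t&\text{otherwise.}\end{cases}$$
*Evaluate $g$ at these $b$ points. If $k<m-1$, set $x^{k+1}=x^k$ and go to the next iteration.*

2. *Let $\bar t=(k+1)b-1$ and $\mathcal T=\{\bar t-\beta,\dots,\bar t\}$. Let $t(i)$ be the element of $\mathcal T$ congruent to $i$ modulo $\beta+1$. Form a band matrix $B$ as follows.*

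   a. *If $k-m+\frac12<h(c)<k+\frac12$, take row $c$ from $B^0$.*

   b. *For every other $c$, and for $l=c-1$ and $l=c$, solve*
   $$\Phi_l^{t(i)t(j)}(E)=F_l^{t(i)t(j)},\qquad(i,j)\in X_l,\tag{3.4}$$
   *for the unknowns $E_{ij}$, $(i,j)\in X_l$. Within the band, set $B_{cj}=E_{jc}$ for $j<c$ from the first system, and $B_{cj}=E_{cj}$ for $j>c$ from the second. Then choose $B_{cc}$ so that $(Bs^{t(c)})_c=y_c^{t(c)}$.*

3. *Compute $\hat x=w^{\bar t}-B^{-1}g(w^{\bar t})$.*

4. *Set $x_i^{k+1}=\hat x_i$ if $h(i)\ge k+1$ or $h(i)\le k-m$. Otherwise set $x_i^{k+1}=x_i^k$.*

The choice of $B_{cc}$ is the diagonal secant update of [12], applied to a step whose $c$-th component we control. Since $mb\ge\beta+2$, the points used in step 2 belong to iterations $k-m+1,\dots,k$. For fixed $\beta$, an iteration takes $O(n)$ arithmetic operations, including one band solve. The matrix $B$ need not be symmetric.

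**ALGORITHM 3.2.** *Let $\nu=\tau^{2m}+2$. Given $x^0$ and $B^0$, stop if $g(x^0)=0$, and otherwise set $\delta=\|g(x^0)\|^{1/(\nu+1)}$. Run Algorithm 3.1. Whenever a cycle ends, start another from its last iterate, with the same $B^0$ and with $\delta$ replaced by $\delta^{\tau^K/\nu}$.*

The algorithm does not use $\Lambda$. In the rest of this section we assume (2.1) and $\|B^0-H^*\|\le1/(2\Lambda)$. The constants $C$, and the threshold implied by "$\delta$ is small", depend only on $\beta$ and $\Lambda$.

**LEMMA 3.1.** *Let $\rho^t=y^t-H^*s^t$. With $c'$ as in (3.3),*

$$F_c^{tu}-\Phi_c^{tu}(H^*)=\sum_{c'<i\le c}(s_i^t\rho_i^u-s_i^u\rho_i^t).$$

*Proof.* Consider

$$\sum_{i\le c}\big(s_i^t(H^*s^u)_i-s_i^u(H^*s^t)_i\big)=\sum_{i\le c}\sum_jH_{ij}^*(s_i^ts_j^u-s_i^us_j^t).$$

The terms with $j\le c$ cancel by symmetry, so this equals $\Phi_c^{tu}(H^*)$. Also $\Phi_{c'}^{tu}(H^*)=0$. Indeed, either $c'=0$, or the later of the two steps vanishes on $(c'-\beta,c'+\beta]$. The sum may therefore be started at $c'+1$. Subtracting it from $F_c^{tu}$ gives the result. ∎

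The next lemma is a form of the known decay of inverses of band matrices; see Demko, Moss and Smith [6].

**LEMMA 3.2.** *There is $\gamma=\gamma(\beta,\Lambda)>0$ such that every band matrix $B$ with $\|B-H^*\|\le1/(2\Lambda)$ is nonsingular and satisfies*

$$|(B^{-1}r)_i|\le4\Lambda\max_je^{-\gamma|i-j|}|r_j|\qquad\text{for all } r \text{ and } i.$$

*Proof.* Both $\|B\|$ and $\|B^{-1}\|$ are at most $2\Lambda$. Fix $i$, and let $S$ be diagonal with $S_{jj}=e^{-\gamma|i-j|}$. For small $\gamma$,

$$\|SBS^{-1}-B\|\le2\Lambda(e^{\gamma\beta}-1)\le\frac1{4\Lambda}.$$

Hence $\|SB^{-1}S^{-1}\|\le4\Lambda$. Apply this matrix to $Sr$ and take component $i$. ∎

We shall prove by induction on $j$ that

$$|x_i^j-x_i^*|\le\delta^{1/4}a_j(i)\qquad(1\le i\le n).\tag{3.5}$$

**LEMMA 3.3.** *Let $\delta$ be small, let $k\ge m-1$ be an iteration of the cycle, and assume (3.5) for $j\le k$. Let $c$ be a row treated in step 2b. Put $\lambda=m+1$ if $h(c)\ge k+\frac12$, and $\lambda=0$ if $h(c)\le k-m+\frac12$. Then row $c$ of $B$ is well defined, and*

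$$\sum_j|B_{cj}-H_{cj}^*|\le CP\epsilon_{k-m+1+\lambda}.$$

*Proof.* We first bound the evaluation points. Let $t\le\bar t$. If $i\in Z_t$, then $i\notin Z_{t-1}$, and $h(i)>k(t-1)$ by (3.2). Hence (3.5) gives

$$|w_i^t-x_i^*|\le\begin{cases}2a_{k(t)}(i)&\text{if } i\notin Z_t,\\ 2\epsilon_{k(t-1)+m+1}&\text{if } i\in Z_t.\end{cases}\tag{3.6}$$

In particular, $\|w^t-x^*\|\le2\epsilon_{k(t)}$, and all the points lie in $D$.

For $t\in\mathcal T$ put $\eta_t=\epsilon_{k(t-1)+\lambda}$. Put also $\eta=\epsilon_{k-m+1+\lambda}$, so that $\eta_t\le\eta$. Call row $i$ *accurate for $t$* if both $w^{t-1}$ and $w^t$ are within $2\eta_t$ of $x^*$ in all coordinates $j$ with $|j-i|\le\beta$. On $D$, the function $g_i$ depends only on these coordinates. We may therefore replace the other coordinates by those of $x^*$ before applying (2.1). For an accurate row this gives

$$|s_i^t|\le4\eta_t,\qquad|\rho_i^t|\le8\Lambda\eta\eta_t.\tag{3.7}$$

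Let $t<u$ be in $\mathcal T$ and let $l\in\{c-1,c\}$. We claim that all rows in the sum $F_l^{tu}$ are accurate for both $t$ and $u$. If $\lambda=0$, this follows from $\|w^{t'}-x^*\|\le2\epsilon_{k(t')}$.

If $\lambda=m+1$, then $(k+\frac12)W\le o(c)\le P-(k+\frac12)W$, while $z_u\le(k+\frac14)W$. The sum therefore starts at a cut in the same period of length $P$ as $c$. Its rows involve only coordinates $j$ with

$$z_u-\beta<o(j)\le P-kW.$$

These coordinates have $h(j)\ge k(u)$, and they lie in no $Z_{t'}$ with $t'<u$. By (3.6), $|w_j^{t'}-x_j^*|\le2\epsilon_{k(t')+m+1}$ for $t'<u$, and $|w_j^u-x_j^*|\le2\eta_u$. This proves the claim. Lemma 3.1 and (3.7) now give

$$|F_l^{tu}-\Phi_l^{tu}(H^*)|\le64\Lambda P\eta\,\eta_t\eta_u.\tag{3.8}$$

By antisymmetry, (3.8) also holds for $t>u$.

Next we examine the matrix of (3.4). Let $|j-c|\le\beta$. Then $h(j)\ge k+\frac38$ if $\lambda=m+1$, and $h(j)\le k-m+\frac58$ if $\lambda=0$. In either case coordinate $j$ is never held fixed in iterations $k-m+1,\dots,k$, and $a_{k'}(j)=\epsilon_{k'+\lambda}$ for each such iteration $k'$.

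If $w^{t-1}$ and $w^t$ belong to the same iteration, then $s_j^t=\eta_td_j^t$. Otherwise, with $k'=k(t-1)$,

$$s_j^t=\eta_td_j^t+(x_j^{k'}-x_j^{k'+1})-\epsilon_{k'+1+\lambda}v_j^t.$$

In both cases, (3.1) and (3.5) give

$$|s_j^t/\eta_t-d_j^t|\le\delta^{1/4}+2\delta^{\tau-1}\qquad(t\in\mathcal T,\ |j-c|\le\beta).\tag{3.9}$$

Divide equation $(i,j)$ of (3.4) by $\eta_{t(i)}\eta_{t(j)}$. By (3.9), the coefficient of $E_{i'j'}$ then differs from

$$d_{i'}^{t(i)}d_{j'}^{t(j)}-d_{i'}^{t(j)}d_{j'}^{t(i)}$$

by an amount that tends to zero with $\delta$. The first product is one if $(i',j')=(i,j)$ and zero otherwise. If the second product were nonzero, then $j-i'$ and $j'-i$ would be positive multiples of $\beta+1$. This is impossible, because $(j-i)+(j'-i')\le2\beta$.

The scaled matrix is thus close to the identity, and its size is at most $\beta(\beta+1)/2$. For small $\delta$ its inverse has norm at most two. By (3.8), $|B_{cj}-H_{cj}^*|\le CP\eta$ for $j\ne c$.

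Finally, for $t=t(c)$,

$$(B_{cc}-H_{cc}^*)s_c^t=\rho_c^t-\sum_{j\ne c}(B_{cj}-H_{cj}^*)s_j^t.$$

Row $c$ is accurate for $t$ by (3.6). By (3.9), $|s_c^t|\ge\eta_t/2$, and $|s_j^t|\le2\eta_t$ within the band. The same bound therefore holds on the diagonal. ∎

**LEMMA 3.4.** *If $\delta$ is small and $\|x^0-x^*\|\le\delta^\nu$, then Algorithm 3.1 is well defined and all its iterates satisfy (3.5).*

*Proof.* For $j\le m-1$ we have $x^j=x^0$ and $\delta^\nu\le\delta^{1/4}\epsilon_{2m}\le\delta^{1/4}a_j(i)$. Now assume (3.5) for $j\le k$, where $k\ge m-1$.

Since $P\le C\delta^{-1/4}\log(1/\delta)$, Lemma 3.3 and the assumption on $B^0$ give $\|B-H^*\|\le1/(2\Lambda)$. Thus $\hat x$ is defined, and $\hat x-x^*=B^{-1}r$, where

$$r=(B-H^*)(w^{\bar t}-x^*)-\big(g(w^{\bar t})-H^*(w^{\bar t}-x^*)\big).$$

We have $\|r\|\le1$. If $c$ and $\lambda$ are as in Lemma 3.3, then $|w_j^{\bar t}-x_j^*|\le2\epsilon_{k+\lambda}$ for $|j-c|\le\beta$. Lemma 3.3, the Lipschitz condition in row $c$, and (3.1) give

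$$|r_c|\le CP\epsilon_{k+\lambda}\epsilon_{k-m+1+\lambda}=CP\delta\,\epsilon_{k+1+\lambda}.\tag{3.10}$$

Suppose first that step 4 updates coordinate $i$. All rows $c$ with $|c-i|\le W/2$ are then treated in step 2b with the same $\lambda$, and $\epsilon_{k+1+\lambda}=a_{k+1}(i)$. By Lemma 3.2,

$$|x_i^{k+1}-x_i^*|\le CP\delta\,a_{k+1}(i)+4\Lambda e^{-\gamma W/2}.\tag{3.11}$$

If $n\ge W$, then $k+1\le K$, so

$$\log\frac1{a_{k+1}(i)}\le(1+\tau^{m+1}\delta^{-1/8})\log\frac1\delta.$$

As $W\ge\delta^{-1/4}$, the last term of (3.11) is at most $\delta a_{k+1}(i)$ for small $\delta$.

If $n<W$, then $0<h(c)<1$ for all $c$, and an update requires $k\ge m+1$. In that case (3.10) holds in every row with $\lambda=0$, so the last term of (3.11) can be omitted. In both cases (3.5) follows for this coordinate when $\delta$ is small.

Suppose next that coordinate $i$ is not updated, so that $k-m<h(i)<k+1$. Let $j=\lfloor h(i)\rfloor\ge k-m$. The coordinate is not updated in any of the iterations $j,\dots,k$. Hence

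$$|x_i^{k+1}-x_i^*|=|x_i^j-x_i^*|\le\delta^{1/4}\epsilon_{j+m+1}\le\delta^{1/4}\epsilon_{k+1}=\delta^{1/4}a_{k+1}(i).$$

This completes the induction. ∎

We can now state the convergence result. Iterates and evaluation points are numbered consecutively across the cycles.

**THEOREM 3.5.** *Let $\beta\ge1$, $1\le b\le\beta+1$ and $\Lambda\ge1$. There are $\epsilon>0$ and $C_0$, depending only on $\beta$ and $\Lambda$, with the following property. Let $n\ge\beta+1$, let $f$ satisfy (2.1), and let $x^0$ and the band matrix $B^0$ satisfy*

$$0<\|x^0-x^*\|\le\epsilon,\qquad\|B^0-H^*\|\le1/(2\Lambda).$$

*Then Algorithm 3.2 is well defined, $\|g(x^0)\|\le1/e$, and*

$$\|x^k-x^*\|\le\|g(x^0)\|^{\,\tau^{\,k-C_0(1+\log^*k)}}\qquad(k\ge0).\tag{3.12}$$

*The r-order of $\{x^k\}$ is at least $\tau$. Moreover, for a constant $C'$ that may depend on the problem and on $x^0$,*

$$\|w^{t+b}-x^*\|\le C'\|w^t-x^*\|^\tau\qquad\text{for all large } t.\tag{3.13}$$

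*Proof.* For small $\epsilon$, (2.1) gives

$$\|x^0-x^*\|/(2\Lambda)\le\|g(x^0)\|\le2\Lambda\|x^0-x^*\|.$$

The first parameter $\delta_0$ is therefore small, and $\|x^0-x^*\|\le2\Lambda\delta_0^{\nu+1}\le\delta_0^\nu$.

Let $\delta_j$ and $K_j$ be the parameters of cycle $j$. By Lemma 3.4, the error after $l$ iterations of this cycle is at most $\delta_j^{\tau^l}$. At its end the error is at most $\delta_{j+1}^\nu$, and $\delta_{j+1}\le\delta_j^2$ if $\delta_0$ is small. Thus Lemma 3.4 applies to every cycle. If $j$ cycles have been completed after $k$ iterations, then

$$\|x^k-x^*\|\le\delta_0^{\tau^k/\nu^j}.\tag{3.14}$$

For small $\delta_0$, all the $K_j$ are large, and

$$K_{j+1}\ge\lfloor K_j\tau^{K_j}/\nu\rfloor\ge\tau^{K_j},\qquad K_{j+2}\ge e^{K_j}.$$

Hence $j\le2\log^*k$ in (3.14), which proves (3.12).

For fixed $n$, some cycle has $W>n$ and never ends. Then $j$ is bounded in (3.14), so the r-order is at least $\tau$. After the first iteration of that cycle, and in its own numbering, $w^t=x^k+\epsilon_kv^t$ with $k=k(t)$. Since $\|v^t\|=1$, (3.5) gives

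$$\epsilon_k/2\le\|w^t-x^*\|\le2\epsilon_k.$$

Now (3.13) follows from $\epsilon_{k+1}=\delta^{1-\tau}\epsilon_k^\tau$. ∎

By (3.12), an error $\varepsilon$ is reached in

$$\frac{\log\log(1/\varepsilon)}{\log\tau}+O(\log^*(1/\varepsilon))$$

iterations, uniformly in $n$. By (3.13), the evaluation points converge $l$-step q-quadratically, where a step is one iteration and $l=\lceil\log2/\log\tau\rceil\le m$.

## 4. A bound on the order of any method.

A *deterministic $b$-point method* receives $n$, $\beta$, $\Lambda$, $x^0$ and $B^0$. At iteration $k$ it chooses $b$ evaluation points and an approximation $x^k$. These may be arbitrary functions of its input and of the values of $f$ and $g$ obtained at earlier iterations. No limit is placed on arithmetic or storage.

We construct $f$ while the method runs, in the manner of the resisting oracles of Nemirovski and Yudin [15]. The points of the last $m-1$ iterations, restricted to $\beta+1$ consecutive coordinates, lie in a hyperplane. They therefore cannot reveal the curvature across that hyperplane.

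Because the Hessian is symmetric, the resulting uncertainty in the gradient has a known direction. A method might try to exploit this when it chooses its next points. The first lemma shows that it can succeed in only a bounded number of places at a time.

Let $S$ be the $n\times n$ matrix with ones on the first sub- and superdiagonals and zeros elsewhere. Put

$$A=\prod_{j=1}^\beta\Big(I_n-\frac{S}{4\beta+j}\Big).$$

This is a symmetric band matrix with eigenvalues in $[\frac12,2]$, and $\|A\|,\|A^{-1}\|\le2$. The Neumann series shows that all entries of $A^{-1}$ are positive.

Rows $\beta+1,\dots,n-\beta$ of $Ay=0$ form a recurrence of order $2\beta$ with constant coefficients. Its characteristic roots solve $\omega+\omega^{-1}=4\beta+j$, so they are distinct and positive. Let $\mathcal V$ be the $2\beta$-dimensional space of its solutions on the integers.

Fix $N=\lfloor(n-2\beta)/(\beta+1)\rfloor$ disjoint intervals of $\beta+1$ indices in $[\beta+1,n-\beta]$. We call them *blocks*. Put $\Gamma=4\beta+2(4\beta+1)4^\beta$.

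**LEMMA 4.1.** *There is $\kappa=\kappa(n,\beta)>0$ with the following property. Let $\mathcal D$ be a set of $\Gamma+1$ blocks. For each $I\in\mathcal D$, let $\zeta_I$ and $\zeta_I'$ be Euclidean unit vectors supported on $I$. Then*

$$\max_{I,I'\in\mathcal D}|\zeta_I^\top A^{-1}\zeta_{I'}'|\ge\kappa.$$

*Proof.* Let $V\subset\mathcal V$ have a basis $v_1,\dots,v_d$ with $d\ge1$, and put

$$\Delta_V(i)=\det\big(v_a(i+j-1)\big)_{a,j=1}^d.$$

If $\Delta_V(i)\ne0$, then restriction to $i,\dots,i+d-1$ is a bijection from $V$ onto $R^d$.

By the Cauchy–Binet formula, $\Delta_V$ is a combination of at most $4^\beta$ exponentials with positive bases. It is not identically zero. To see this, choose the basis in echelon form, so that its members have distinct dominant roots. The leading term as $i\to\infty$ is then a nonzero Vandermonde determinant times an exponential. By Rolle's theorem, $\Delta_V$ has fewer than $4^\beta$ zeros.

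By compactness, it suffices to exclude the case in which all the products in the lemma vanish. Suppose they do. For $I=[p,p+\beta]\in\mathcal D$, put $y_I=A^{-1}\zeta_I'$. This vector agrees with some $l_I\in\mathcal V$ on $[1,p+\beta-1]$, and with some $r_I\in\mathcal V$ on $[p+1,n]$. We have $r_I\ne l_I$, since otherwise $Ay_I$ would vanish on $I$.

Order the blocks of $\mathcal D$ from left to right, and define

$$R_I=\operatorname{span}\{r_{I'}:I'<I\},\qquad L_I=\operatorname{span}\{l_{I'}:I'>I\},\qquad V_I=R_I+L_I.$$

By our supposition, $\zeta_I$ is orthogonal to the restriction of $V_I$ to $I$.

The spaces $R_I$ increase and the spaces $L_I$ decrease. Thus $V_I$ takes at most $4\beta+1$ values, and all but at most $4\beta$ blocks have $r_I\in R_I$ and $l_I\in L_I$. For these blocks $V_I\ne\{0\}$. By the choice of $\Gamma$, one of them, $I=[p,p+\beta]$, also satisfies

$$\Delta_{V_I}(p)\ne0,\qquad\Delta_{V_I}(p+1)\ne0.$$

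The nonzero element $u=r_I-l_I$ of $V_I$ vanishes at $p+1,\dots,p+\beta-1$. Let $d=\dim V_I$. There are three cases.

- If $d\le\beta-1$, then $\Delta_{V_I}(p+1)\ne0$ forces $u=0$.
- If $d\ge\beta+1$, then $V_I$ restricts onto all vectors on $I$, which forces $\zeta_I=0$.
- If $d=\beta$, then $u(p+\beta)\ne0$, because $\Delta_{V_I}(p+1)\ne0$. On $I$ we have $y_I=l_I+u(p+\beta)e_{p+\beta}$. Since $\zeta_I$ is orthogonal to $y_I$ and to $l_I$, its component $p+\beta$ is zero. Then $\Delta_{V_I}(p)\ne0$ forces $\zeta_I=0$.

Each case is a contradiction. ∎

We decrease $\kappa$ so that it is at most $1/(2\sqrt{\beta+1})$ and at most the smallest entry of $A^{-1}$. Assume that $n$ is large enough that $J=\lfloor(N-1)/\Gamma\rfloor\ge1$.

The construction has one step for each iteration of the method. The steps come in *periods*. A period consists of one step of type (a), then $m-1$ steps of type (b), and then $J$ steps of type (c).

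We now redefine the scales $\epsilon_k$. Let

$$\sigma=\tau+1/n\le2,\qquad 2\theta=1-\sigma^{-1}-\sigma^{-m}\in(0,\tfrac12].$$

Starting from $\epsilon_{-1}=\delta$, put

$$(\epsilon_k,\varrho_k)=\begin{cases}(\epsilon_{k-1}^4,\ \epsilon_{k-1})&\text{for types (a) and (b)},\\ (\epsilon_{k-1}^\sigma,\ \epsilon_{k-m})&\text{for type (c)},\end{cases}\qquad\mu_k=\epsilon_k^{1-\theta}.$$

In all cases $\varrho_k\ge\epsilon_{k-1}$ and $\epsilon_{k-1}\varrho_k\ge\epsilon_k^{1-2\theta}$. Hence

$$\frac{\mu_k}{\epsilon_{k-1}\varrho_k}\le\epsilon_k^\theta.\tag{4.1}$$

For the construction, constants and the threshold for $\delta$ may depend on $n$, but not on $k$.

We start from $f_{-1}(x)=\frac12x^\top Ax$ and write $\bar x^k$ for the minimizer of $f_k$. A smooth function $\phi$ of the variables of one block is *admissible at step $k$, with unit direction $\zeta$*, if the following hold.

1. Both $\phi$ and $\nabla\phi$ vanish at all evaluation points of iterations before $k$.
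2. Its derivatives of orders $0$ to $3$ are bounded by $C\epsilon_k^\theta$ on $R^n$.
3. We have $\nabla\phi(\bar x^{k-1})=\mu_k\zeta$, and $|\nabla\phi(x)-\mu_k\zeta|_2\le C\mu_k\epsilon_k^\theta$ whenever $|x-\bar x^{k-1}|_2\le4n\mu_k$.

At step $k$ we first see the choices made at iteration $k$. We then set

$$f_k=f_{k-1}+\sum_j\xi_j\phi_j,\qquad|\xi_j|\le1,\tag{4.2}$$

with at most $n$ admissible functions, and answer iteration $k$ with $f_k$.

Since $\sum_k\epsilon_k^\theta\to0$ as $\delta\to0$, the Hessians of all functions (4.2) are uniformly close to $A$. In particular, their eigenvalues lie in $[\frac14,3]$. By property 3, $|\bar x^k-\bar x^{k-1}|_2\le4n\mu_k$ for every choice of $\xi$. For small $\delta$, (4.1) then gives

$$\sum_{j>k}|\bar x^j-\bar x^{j-1}|_2\le\epsilon_k\qquad(k\ge-1).\tag{4.3}$$

**LEMMA 4.2.** *Let $\delta$ be small, and let the functions in (4.2) have directions $\zeta_j$. Suppose that at most $2nb(k+1)$ hyperplanes are given, and that the unit normal $v$ of each satisfies $\max_j|v^\top A^{-1}\zeta_j|\ge\kappa$. Then $\xi$ can be chosen so that $\bar x^k$ has Euclidean distance at least $2\epsilon_k$ from all of them.*

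*Proof.* By the implicit function theorem,

$$\frac{\partial(v^\top\bar x^k)}{\partial\xi_j}=-v^\top\big(\nabla^2f_k(\bar x^k)\big)^{-1}\nabla\phi_j(\bar x^k).$$

For an index $j$ given by the hypothesis, this derivative has absolute value at least $\kappa\mu_k/2$ on the whole cube of coefficients.

On each line in direction $j$, the coefficients that bring $\bar x^k$ within $2\epsilon_k$ of the hyperplane therefore form an interval of length at most $8\epsilon_k^\theta/\kappa$. By Fubini's theorem, all the hyperplanes together exclude a fraction at most $8nb(k+1)\epsilon_k^\theta/\kappa$ of the cube. Since $\epsilon_k\le\delta^{\sigma^{k+1}}$, this is less than one for every $k$ when $\delta$ is small. ∎

**THEOREM 4.3.** *Let $\beta\ge1$ and $1\le b\le\beta+1$. There are $n_0$ and $C_1$, depending only on $\beta$, with the following property. For every $n\ge n_0$, every deterministic $b$-point method and every $\eta>0$, there is a strongly convex $f\in C^3(R^n)$ satisfying (2.1) with $\Lambda=4$ such that*

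$$\|x^*\|\le\eta,\qquad\|A-H^*\|\le\eta,$$

*and the method, started with $x^0=0$ and $B^0=A$, has r-order at most $\tau+C_1/n$ on $f$.*

*Proof.* We first describe two kinds of admissible functions. Fix a smooth function $\chi_0$ on $R^{\beta+1}$ that equals one for $|u|_2\le\frac12$ and zero for $|u|_2\ge1$. For a block $I$, put

$$\chi(x)=\chi_0\big((x-\bar x^{k-1})_I/\varrho_k\big).$$

Let $\zeta$ be a unit vector supported on $I$. The functions are

$$\phi(x)=\mu_k\,\zeta^\top(x-\bar x^{k-1})\,\chi(x)\tag{4.4}$$

and, for $\epsilon_{k-1}\le\alpha\le\varrho_k$,

$$\phi(x)=\frac{\mu_k}{2\alpha}\big(\zeta^\top(x-\bar x^{k-1})+\alpha\big)^2\chi(x).\tag{4.5}$$

Their derivatives of order $j\le3$ are bounded by $C\mu_k\varrho_k^{1-j}$ and $C\mu_k\varrho_k^{2-j}/\alpha$, respectively. Property 2 thus follows from (4.1).

On the ball in property 3 we have $\chi=1$. There the gradients are $\mu_k\zeta$ and $\mu_k\zeta\,(1+\zeta^\top(x-\bar x^{k-1})/\alpha)$, so property 3 also follows from (4.1).

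Both functions vanish with their gradients where $|(x-\bar x^{k-1})_I|_2\ge\varrho_k$. The second does so also on the hyperplane $\zeta^\top(x-\bar x^{k-1})+\alpha=0$.

*The invariants.* Consider a period that begins at step $k_0$. At each later step $k$ of the period, and for each block $I$, choose a hyperplane $\Pi_{k,I}$ that contains all evaluation points of iterations $k-m+2,\dots,k$ and has a unit normal $\zeta_{k,I}$ supported on $I$. This is possible because $b(m-1)\le\beta+1$.

We maintain nonempty sets $\mathcal L_k$ of blocks, nonincreasing within the period, with two properties.

(i) Every coordinate of $\bar x^{k_0}$ differs by at least $2\epsilon_{k_0}$ from the same coordinate of $x^{k_0}$, and of each evaluation point of iterations $0,\dots,k_0$.

(ii) For $k>k_0$ and $I\in\mathcal L_k$, the distance from $\bar x^k$ to $\Pi_{k,I}$ is at least $2\epsilon_k$.

The hyperplane $\Pi_{j,I}$ contains the points of iteration $j$. Hence (i), (ii) and (4.3) imply that, for $k_0\le j\le k$ within the period and $I\in\mathcal L_k$,

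$$|(w-\bar x^k)_I|_2\ge\epsilon_j\quad\text{for every evaluation point } w \text{ of iterations } 0,\dots,j.\tag{4.6}$$

*A step of type (a).* Choose $I\in\mathcal L_{k-1}$, or any block if $k=0$, and choose $i\in I$. Use the single function (4.4) with $\zeta=e_i$. It is admissible by (4.6) for the preceding period; for $k=0$ there are no earlier points. All entries of $A^{-1}e_i$ are at least $\kappa$. Lemma 4.2, applied to hyperplanes with normals $e_1,\dots,e_n$, gives (i). Let $\mathcal L_k$ contain all blocks.

*A step of type (b).* Use (4.4) with $\zeta=e_i$ for every index $i$ in every block. These functions are admissible by (4.6). Since $\zeta_{k,I}^\top A^{-1}\zeta_{k,I}\ge\frac12$, some $i\in I$ has $|\zeta_{k,I}^\top A^{-1}e_i|\ge\kappa$. Lemma 4.2 gives (ii), with $\mathcal L_k$ again containing all blocks.

*A step of type (c).* Here $k\ge k_0+m$. For $I\in\mathcal L_{k-1}$, let $\alpha\ge2\epsilon_{k-1}$ be the distance from $\bar x^{k-1}$ to $\Pi_{k-1,I}$. Choose $\zeta=\pm\zeta_{k-1,I}$ so that this hyperplane has the equation $\zeta^\top(x-\bar x^{k-1})+\alpha=0$. Use (4.5) if $\alpha\le\varrho_k$, and (4.4) otherwise.

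In either case the function and its gradient vanish on $\Pi_{k-1,I}$, which contains the points of iterations $k-m+1,\dots,k-1$. They vanish at all older points by (4.6) with $j=k-m$. The function is therefore admissible. Put

$$\mathcal L_k=\Big\{I'\in\mathcal L_{k-1}:\ \max_{I\in\mathcal L_{k-1}}|\zeta_{k,I'}^\top A^{-1}\zeta_{k-1,I}|\ge\kappa\Big\}.$$

Lemma 4.2 gives (ii). By Lemma 4.1, this step removes at most $\Gamma$ blocks. Since $J\Gamma<N$, at least one block remains at the end of the period, and the construction can continue.

*The limit.* By property 2, the sum of the perturbations converges uniformly, together with its derivatives up to order three. Let $f=\lim f_k$. Each perturbation depends on one block, so $f$ has a banded Hessian.

For small $\delta$, the function $f$ is strongly convex and satisfies (2.1) with $\Lambda=4$. Its minimizer is $x^*=\lim\bar x^k$. Also $\|x^*\|\le\delta\le\eta$ by (4.3), and $\|A-H^*\|\le\eta$. By property 1, the answers given during the construction are the true values of $f$ and $g$. The constructed run is therefore the run of the method on $f$.

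At the first step $k=l(m+J)$ of any period, (i) and (4.3) give

$$\|x^k-x^*\|\ge\epsilon_k=\delta^{\,4(4^m\sigma^J)^l}.$$

The r-order is thus at most

$$(4^m\sigma^J)^{1/(m+J)}\le(\tau+1/n)\,4^{m/J}.$$

For $n\ge n_0$, the number $J$ is at least a positive multiple of $n$ that depends only on $\beta$. Since $m\le\beta+2$, the last expression is at most $\tau+C_1/n$. ∎

Theorems 3.5 and 4.3 together give the main result. The extra evaluation of $g(x^0)$ in Algorithm 3.2 does not affect the order.

**THEOREM 4.4.** *Let $\beta\ge1$, $1\le b\le\beta+1$, $\Lambda\ge4$ and $m=\lceil(\beta+2)/b\rceil$. The largest local r-order that deterministic $b$-point methods can guarantee, for all $n$ and all problems satisfying (2.1), is exactly $\tau_m$. Algorithm 3.2 attains it, with a radius of convergence and an error bound (3.12) that do not depend on $n$.*

## 5. Comparison of the orders.

Table 1 lists proved orders per two gradient values for the tridiagonal structure and for the three band structures tested in [12]. The entries are computed from the formulas and are not experimental results.

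The third row is a classical alternative. It forms a Hessian by substitution and reuses it for $l$ steps, as in the methods analyzed by Brent [1]. This gives order $l+1$ for $\beta+1+l$ gradient values, and we list the best $l$.

TABLE 1

| Method | Order per two gradients | $\beta=1$ | $\beta=2$ | $\beta=3$ | $\beta=4$ |
|---|---|---|---|---|---|
| CMEC | $\tau_{2\beta+1}$ | 1.466 | 1.325 | 1.255 | 1.213 |
| DSCMEC, assuming (2.2) | $\tau_{2\beta}$ | 1.618 | 1.380 | 1.285 | 1.232 |
| Substitution with reuse | $\max_l(l+1)^{2/(\beta+1+l)}$ | 1.741 | 1.587 | 1.495 | 1.431 |
| Algorithm 3.2, $b=2$ | $\tau_{\lceil\beta/2\rceil+1}$ | 1.618 | 1.618 | 1.466 | 1.466 |
| Algorithm 3.2, $b=1$ | $\tau_{\beta+2}^2$ | 2.148 | 1.905 | 1.755 | 1.652 |

The last row exceeds the order in Theorem 2.1 for every $\beta\ge1$. It uses one band solve for each gradient value. The row with $b=2$ keeps the single solve per two gradient values of the DSCMEC method and allows the two evaluations to run in parallel. It exceeds the order in Theorem 2.1 for every $\beta\ge2$.

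Since $\log\tau_m\sim(\log m)/m$, the logarithm of either new order is asymptotically four times that of $\tau_{2\beta}$ as $\beta\to\infty$.

## 6. Concluding Remarks.

For band problems with a Lipschitz continuous Hessian, we have found the best local order that deterministic methods can guarantee in all dimensions, for each number $b\le\beta+1$ of simultaneous gradient values. Moving the cuts attains this order with a radius of convergence that is independent of the dimension.

For one fixed large $n$, our results place the optimal order between $\tau_m$ and $\tau_m+C_1/n$, and we do not determine it further. Theorem 4.3 does not cover randomized methods or classes of smoother functions. We have not analyzed rounding errors or carried out numerical tests. The small displacements in Algorithm 3.1 would need a lower threshold in floating-point arithmetic.
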